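# The Price of an Unknown Horizon in Stochastic Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thompson Sampling never looks at the time horizon. Even so, on independent arms with a unique best arm, its expected number of mistakes is at most twice that of the best policy designed for the horizon. Guha and Munagala proved this for two arms and for Bernoulli point priors, and Sellke and Valiant proved it in general. The factor 2 is tight for Thompson Sampling. We ask how far *any* horizon-free policy can improve or extend this guarantee.

For Bernoulli point priors, the best ratio is exactly $e/(e-1)\approx1.582$. The same holds, with arbitrary reward noise, for independent priors under which the best arm is the first good arm in a known order. If the guarantee must also hold from every intermediate state, the best ratio for these priors is exactly 2. For two arms with a correlated prior, the best ratio is at least 1.66. With arbitrarily many arms, it is exactly $e$ if the prior may be correlated. It is also exactly $e$ if the arms are independent but may tie, with every optimal arm counted as correct. Hence no horizon-free policy retains the factor 2 when either hypothesis is dropped. For general independent priors with a unique best arm, the exact ratio, which lies in $[e/(e-1),2]$, remains open.

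**Keywords:** Multi-armed bandits; Anytime policies; Lower bounds; Thompson Sampling

## 1. Introduction

Consider a choice between a safe arm worth 1 and a risky arm that is worth 2 with a small probability $p$, and 0 otherwise. One play of the risky arm reveals its value. We must play $T$ times, and we count a mistake whenever we play the worse arm. Staying with the safe arm costs $pT$ mistakes in expectation, while testing the risky arm at once costs $1-p$. A player who knows $T$ takes the cheaper option. A player who does not must hedge.

Thompson Sampling (TS) plays each arm with the posterior probability that it is best. Here it tests the risky arm with probability $p$ per step, and pays about twice the optimum at both very short and very long horizons.

Guha and Munagala (2014) called the expected number of mistakes the *stochastic regret*. They conjectured that on independent arms, TS is within a factor 2 of the optimum at every horizon. They proved this for two arms, where their proof also allows correlation, and for Bernoulli point priors. Sellke and Valiant (2026) proved the full conjecture.

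The examples showing that 2 is tight concern only TS. They leave two questions open: *Can another policy do better without knowing the horizon? Can any such policy keep the factor 2 under weaker assumptions?* We study both from two directions.

**Lower Bounds for All Policies.** We construct priors under which different horizons call for incompatible exploration. The resulting bounds apply to randomized policies that know the prior and the reward distributions, and that have unlimited computing power.

**Matching Policies.** For a class containing the Bernoulli point priors, we give a new policy that meets our lower bound. For unrestricted priors, a standard doubling scheme meets it.

### 1.1. Preliminaries and Definitions

An *instance* has finitely many arms $1,\dots,n$ and a prior over $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. Given $\boldsymbol\theta$, all plays return independent real rewards. Those of arm $i$ follow a distribution $D_i(\theta_i)$ with mean $\mu_i$. We think of each arm's rewards as written in advance on a *tape*, which the plays of that arm read in order.

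The arms are *independent* if the prior is a product. A play of arm $i$ is a *mistake* if $\mu_i<\max_j\mu_j$. For a possibly randomized policy $P$, let $P[T]$ be the expected number of mistakes in the first $T$ steps, and let $OPT[T]=\min_P P[T]$.

**Definition 1 (Anytime ratio)** *A policy $P$ is an* anytime $\alpha$-approximation *if $P[T]\le\alpha\,OPT[T]$ for every $T\ge1$. The policy may depend on the instance. The* anytime ratio *of a class of instances is the infimum of the $\alpha$ for which every instance in the class has an anytime $\alpha$-approximation.*

**Definition 2 (Ranked priors)** *An instance is* ranked *if its arms are independent and there are events $G_i$ ("arm $i$ is good") with the following properties. Each $G_i$ is determined by $\theta_i$, we have $\Pr[G_n]=1$, and almost surely the unique best arm is the first good arm.*

In a *Bernoulli point prior*, the arms are independent and have deterministic rewards. Arm $i$ is worth $a_i$ with probability $p_i$ and 0 otherwise, where $a_1>\dots>a_n>0$ and $p_n=1$. These instances are ranked, and they stay ranked under arbitrary mean-preserving reward noise. One arm with an arbitrary prior, played against a known arm with which it does not tie, is also a ranked instance.

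We write $\rho=e/(e-1)$ throughout.

### 1.2. Our Results and Techniques

**Ties and Correlated Priors.** The anytime ratio is exactly $e$ for each of the following classes, with the number of arms unrestricted (Theorem 12):

- independent arms, where several arms may be optimal;
- correlated arms with a unique best arm.

The first lower bound uses only Bernoulli rewards and three-point priors, and it exceeds 2 already with 17 arms. Sellke and Valiant handle ties by designating one optimal arm and counting plays of the others as mistakes. Our bound shows that without such a convention, their theorem fails for every anytime policy.

**Two Arms.** For two correlated arms with a unique best arm, the anytime ratio is at least $12/(11-8e^{-3/4})>1.66$ (Theorem 7). This limits any improvement of Guha and Munagala's two-arm theorem that keeps its generality.

**Bernoulli Point Priors and Ranked Priors.** For both classes, the anytime ratio is exactly $\rho$ (Theorem 17). The best previous upper bound was 2.

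TS has the stronger property of being a 2-approximation from every state it reaches. Among policies with a guarantee of that kind, 2 is optimal for these classes. The dynamic programming framework of Guha and Munagala yields guarantees of that kind, so it cannot certify a smaller constant for a horizon-free policy.

#### 1.2.1. Analysis Roadmap and Techniques

Section 2 turns a problem about nested covers into a bandit problem. An arm is either flawless or fails at one of several widely separated rates. At a given horizon, only the faster rates are visible, so we can prescribe the cost of trusting each arm at each horizon. Sections 3 and 4 choose these costs and prove the lower bounds by averaging over horizons.

The policy of Section 5 gives every arm a rule that either takes the current turn or passes it to the next arm. A guarantee for each rule does not directly give one for the whole policy. The optimum can adapt one arm's exploration to the outcomes of the others, and a single mistake could be charged to two arms. We resolve this by proving a stronger statement: the competitor may stop early, paying only $1/\rho$ per skipped step. This statement survives the addition of an arm.

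### 1.3. Comparison with Online Algorithms and Earlier Work

Both of our exact constants are familiar from online algorithms, and we use tools from that area.

The ratio $e/(e-1)$ is optimal for randomized ski rental (Karlin et al., 1994), and our opening example is a ski rental problem. Our single-arm rule adapts water-filling for online bipartite matching and vertex cover (Buchbinder et al., 2007; Wang and Wong, 2013). Its threshold rounding is the one that Wang and Wong credit to Buchbinder. The covering problem in Section 3 is related to their two-sided vertex cover problem, except that our input sequence is known in advance.

The ratio $e$ is optimal for randomized online bidding (Chrobak et al., 2008). Lemma 8 is a version of their duality argument, and Lemma 11 is the standard randomized doubling scheme. Both constants also occur as upper bounds for multislope ski rental (Lotker et al., 2012). Our contributions are the bandit constructions, the two-arm bound, and the analysis of ranked priors.

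Other costs of an unknown horizon have been studied for the tails of frequentist regret (Salomon and Audibert, 2011), for doubling schemes in bandits (Besson and Kaufmann, 2018), and for minimax regret with two experts (Harvey et al., 2020). Kesselheim et al. (2026) use posterior matching to derive online algorithms, including one for ski rental. Our benchmark is different: it is the Bayes-optimal bandit policy for the given prior and horizon.

## 2. From Nested Covers to Bandits

**Definition 3** *A* table *with $n\ge2$ arms and $m$ levels consists of numbers $0<X_i(1)\le\dots\le X_i(m)$ for each arm $i$. Let $X_*(k)=\min_iX_i(k)$.*

*A* cover *is a coordinatewise nondecreasing sequence $x(1),\dots,x(m)\in\mathbb R_+^n$ such that, for each $k$, some $i$ has $x_i(k)\ge X_i(k)$. Write $|x|=\sum_ix_i$. The* value *of the table is the infimum, over random covers, of $\max_k\mathbf E|x(k)|/X_*(k)$.*

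**Lemma 4** *Let $\alpha$ be less than the value of a table with $n$ arms.*

*(a) Some instance with $n$ independent arms and Bernoulli rewards, in which ties may occur, has no anytime $\alpha$-approximation. The support of the prior of arm $i$ has one more point than the number of distinct values of $X_i(\cdot)$.*

*(b) If $n=2$, some instance with two correlated arms, Bernoulli rewards and a unique best arm has no anytime $\alpha$-approximation.*

**Proof** Put $X_i(0)=0$ and $\delta_{ik}=X_i(k)-X_i(k-1)$. For a large integer $\Lambda$ and any integer $h\ge1$, define
$$\lambda_k=\frac1{h\Lambda^{2k}},\qquad T_k=nh\Lambda^{2k+1},\qquad \pi_{ik}=\frac{\delta_{ik}\Lambda^{-2k}}{Z},$$
where $Z$ makes the $\pi_{ik}$ sum to 1.

First consider the instance with exactly one faulty arm. With probability $\pi_{ik}$, arm $i$ has mean $1-\lambda_k$ and all other arms have mean 1. Let
$$C_i(N)=\sum_k\delta_{ik}\left(1-(1-\lambda_k)^N\right).$$

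Consider the policy that plays arm $i$ until it sees a zero and then switches arms for good. Its regret at horizon $T$ is $(h/Z)\,C_i(T)$. Since $\lambda_jT_k\le n/\Lambda$ for $j>k$, we get
$$\frac Zh\,OPT[T_k]\le X_*(k)+\frac n\Lambda\max_iX_i(m).\tag{1}$$

Now take any policy $P$ and fix its random seed. Let $N_i(T)$ count its plays of arm $i$ in $T$ steps when every reward equals 1. Suppose arm $i$ has fault rate $\lambda_k$ and $d\le N_i(T)$. The $d$-th play of arm $i$ takes place whenever its first $d-1$ tape entries are ones. This has probability $(1-\lambda_k)^{d-1}$, and the play is a mistake. Summing over $d$, $k$ and $i$ gives
$$\frac ZhP[T]\ge\mathbf E\sum_iC_i(N_i(T)).$$

At time $T_k$, some arm has $N_i(T_k)\ge h\Lambda^{2k+1}$. For that arm, $C_i(N_i(T_k))\ge(1-e^{-\Lambda})X_i(k)$. Hence $x_i(k)=C_i(N_i(T_k))/(1-e^{-\Lambda})$ is a random cover, and
$$\frac ZhP[T_k]\ge(1-e^{-\Lambda})\,\mathbf E|x(k)|.\tag{2}$$

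Fix $\alpha'$ strictly between $\alpha$ and the value of the table. Every random cover has a level with $\mathbf E|x(k)|\ge\alpha'X_*(k)$. So for large $\Lambda$, (1) and (2) give a constant $c>0$, independent of $P$ and $h$, such that
$$\max_k\left(P[T_k]-\alpha\,OPT[T_k]\right)\ge ch.\tag{3}$$
When $n=2$ the best arm is unique, which proves (b).

For (a), let each arm $i$ independently have mean $1-\lambda_k$ with probability $\eta\pi_{ik}$, and mean 1 otherwise. If no arm is faulty, there are no mistakes. Two or more arms are faulty with probability at most $\eta^2$. The probability that arm $i$ alone is faulty, with rate $\lambda_k$, lies between $(1-\eta)\eta\pi_{ik}$ and $\eta\pi_{ik}$.

The regret of every policy in this instance is therefore within $2\eta^2T$ of $\eta P[T]$. For small $\eta$, the positive gap in (3) survives. ■

The choices of $\Lambda$ and $\eta$ do not depend on $h$. Taking $h$ large shows that these lower bounds also hold if a fixed additive constant is allowed in Definition 1.

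## 3. Two-armed Bandits: A Lower Bound of 1.66

We use a table in which the cheaper arm keeps changing. In this section, arm indices are read modulo 2.

For $i=2,\dots,M$, let $S_i=(3^{i-1},3^{i+1}]$. The levels are the pairs $(i,s)$ with $s$ an integer in $S_i$, in lexicographic order. At level $(i,s)$, arm $i$ has entry $3^i$ and arm $i+1$ has entry $s$. The entries of each arm are nondecreasing, so this is a table.

To average over levels, define
$$f(u)=\frac13+\frac23\exp\left(-\frac98\Big(\min(u,1)-\frac13\Big)\right),\qquad \frac13\le u\le3,$$
and put $w_i(s)=3^{-i}f(s/3^i)$ for real $s\in S_i$. The function $f$ is nonincreasing with values in $(1/3,1]$, so $w_i(s)$ is nonincreasing in the lexicographic order.

For $0<z<1/9$, let $k(z)$ be the last level of the form $(i,\lceil s\rceil)$ with $w_i(s)>z$. Write $E=e^{-3/4}\approx0.472$.

**Lemma 5** $\displaystyle\int_0^{1/9}X_*(k(z))\,dz\le1+(M-1)\frac{22-16E}{27}.$

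**Proof** Let $3^{i-1}<u\le3^i$, and suppose $X_*(k(z))\ge u+1$. Then some pair $(j,s)$ has $w_j(s)>z$ and $\min(s,3^j)>u$. This pair comes after $(i,u)$, so $z<w_i(u)$.

Since $X_*\le3^M$, integrating over $u$ bounds the left side by
$$\frac49+\sum_{i=2}^M\int_{3^{i-1}}^{3^i}w_i(u)\,du=\frac49+(M-1)\int_{1/3}^1f(u)\,du.$$
The last integral is $\frac29+\frac{16}{27}(1-E)=\frac{22-16E}{27}$. ■

**Lemma 6** *Every cover satisfies $\displaystyle\int_0^{1/9}|x(k(z))|\,dz\ge\frac89(M-2)$.*

**Proof** Let $W_i(u)$ be the measure of $\{z\in(0,1/9):x_i(k(z))\ge u\}$. Intervals $S_i$ whose indices have the same parity are disjoint. So the integral is at least $\sum_{i=2}^M\int_{S_i}W_{i+1}(s)\,ds$.

Put $b_i=\min(1,3^iW_i(3^i))$ for $2\le i\le M+1$. Since $W_{i+1}$ is nonincreasing, $W_{i+1}(s)\ge3^{-i-1}b_{i+1}$ on $S_i$.

At level $(i,\lceil s\rceil)$, the cover has $x_i\ge3^i$ or $x_{i+1}\ge s$. The same inequality then holds at level $k(z)$ for every $z<w_i(s)$. Thus
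$$\max\left(W_i(3^i),\,W_{i+1}(s)\right)\ge w_i(s).$$
If $f(s/3^i)>b_i$, the first term is less than $w_i(s)$, which forces $W_{i+1}(s)\ge w_i(s)$. Combining the two bounds on $W_{i+1}$, and using $b_{i+1}\le1$, we get
$$W_{i+1}(s)\ge3^{-i-1}b_{i+1}+\left(w_i(s)-3^{-i-1}\right)\mathbf 1\{f(s/3^i)>b_i\}.$$
Integration gives
$$\int_{S_i}W_{i+1}(s)\,ds\ge\frac89b_{i+1}+F(b_i),\qquad F(b)=\int_{1/3}^3\Big(f(u)-\frac13\Big)\mathbf 1\{f(u)>b\}\,du.$$

We claim that $F(b)\ge\frac89(1-b)$ on $[0,1]$. On $(1/3,1)$ we have $f-\frac13=-\frac89f'$, so equality holds when $b\ge f(1)$. When $b<f(1)$,
$$F(b)=\frac{16}{27}(1-E)+\frac43E=\frac{16+20E}{27}\ge\frac89,$$
because $E\ge2/5$.

The $i$-th integral is therefore at least $\frac89(1+b_{i+1}-b_i)$. The sum of these $M-1$ terms telescopes to at least $\frac89(M-2)$. ■

By the two lemmas, the lower limit of the value of the table as $M\to\infty$ is at least $24/(22-16E)$. Lemma 4(b) gives the lower bound below. The upper bound is proved in Section 3 of Guha and Munagala (2014).

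**Theorem 7** *For two arms with an arbitrary joint prior and a unique best arm, the anytime ratio lies between $12/(11-8e^{-3/4})>1.66$ and $2$. The lower bound holds with Bernoulli rewards.*

## 4. Ties and Correlated Priors: A Tight Ratio of $e$

Both constructions offer $m$ ways to explore. The $i$-th costs $c_i$, suffices up to the $i$-th horizon, and does not help with the other ways. The next lemma, which follows Chrobak et al. (2008), bounds the resulting ratio.

**Lemma 8** *Let $r>1$, and let $c_1,\dots,c_m$ be positive and proportional to $r,\dots,r^m$. Suppose the numbers $y_i(k)\ge0$ are nondecreasing in $k$, and that for $1\le k\le m$,*
$$\sum_ic_iy_i(k)\le\alpha c_k,\qquad\sum_{i\ge k}y_i(k)\ge1-\varepsilon.\tag{4}$$
*Then $\alpha\ge(1-\varepsilon)\Gamma(r,m)$, where*
$$\Gamma(r,m)=\frac{m\varphi}{1+(m-1)(1-1/r)},\qquad\varphi=\min_{s=1,2,\dots}\frac{r^{s-1}}s.$$

**Proof** Scale so that $c_i=r^i$. Put $y_i(0)=0$ and $\Delta_{ik}=y_i(k)-y_i(k-1)\ge0$. Multiply the first inequality in (4) by $r^{-k}-r^{-k-1}$ for $k<m$, and by $r^{-m}$ for $k=m$. Adding the results gives
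$$\alpha\big(1+(m-1)(1-1/r)\big)\ge\sum_{i,k}r^{i-k}\Delta_{ik}\ge\varphi\sum_{k}\sum_{i\ge k}(i-k+1)\Delta_{ik}=\varphi\sum_\ell\sum_{i\ge\ell}y_i(\ell).$$
By the second inequality in (4), this is at least $\varphi m(1-\varepsilon)$. ■

Since $r^s\ge es\ln r$, we have $\lim_{m\to\infty}\Gamma(r,m)\ge e\ln r/(r-1)$. The right side tends to $e$ as $r\downarrow1$. So for every $\alpha<e$ there are a rational $r$ and an $m\ge2$ with $\Gamma(r,m)>\alpha$. Also, $\Gamma(3/2,17)=153/76>2$.

**Lemma 9** *For $m\ge2$ and $\alpha<\Gamma(r,m)$, some instance with $m$ independent arms, Bernoulli rewards and priors on at most three points has no anytime $\alpha$-approximation. Ties occur in this instance.*

**Proof** Take $X_i(k)=c_i$ for $k\le i$ and $X_i(k)=H$ for $k>i$, where $H\ge c_m$ is large. Then $X_*(k)=c_k$.

Fix $\alpha'\in(\alpha,\Gamma(r,m))$, and suppose a random cover has $\mathbf E|x(k)|\le\alpha'c_k$ for all $k$. Let $y_i(k)=\Pr[x_i(k)\ge c_i]$. The first inequality in (4) holds with $\alpha'$.

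At level $k$, either some $i\ge k$ has $x_i(k)\ge c_i$, or $|x(k)|\ge H$. By Markov's inequality, the second inequality in (4) holds with $\varepsilon=\alpha'c_m/H$. For large $H$, this contradicts Lemma 8. So the table has value at least $\alpha'$, and Lemma 4(a) applies. ■

**Lemma 10** *For rational $r$ and $\alpha<\Gamma(r,m)$, some instance with correlated arms and a unique best arm has no anytime $\alpha$-approximation.*

**Proof** Scale the $c_i$ to be integers. Draw a hidden $J\in\{0,\dots,m\}$ with $\Pr[J=k]=\Lambda^{-2k}$ for $k\ge1$. The arms are as follows.

- Arm $a$ always pays 2.
- Arm $b$ pays 2 with probability $1-\eta$. Otherwise it pays 1 if $J=0$, and 3 if $J\ge1$.
- For each $i$, a group $V_i$ of $c_i$ arms pays fixed bits. Given $J$, the groups are independent. The bits of $V_i$ are uniform subject to having parity $\mathbf 1\{1\le J\le i\}$.

The unique best arm is $a$ if $J=0$, and $b$ otherwise.

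Let $T_k=\Lambda^{2k+1}$ and $\eta=T_m^{-3}$, and let $\Lambda\to\infty$. Replacing every reward of $b$ by 2 changes any policy's regret up to time $T_m$ by at most $\eta T_m^2=o(1)$. We make this replacement and keep the identity of the best arm.

One policy plays all of $V_k$, and then plays $b$ if the parity is odd and $a$ if it is even. Hence
$$OPT[T_k]\le c_k+T_k\Pr[J>k]=c_k+o(1).$$
An anytime $\alpha$-approximation $P$ therefore has $P[T_k]\le\alpha c_k+o(1)$.

Let $y_i(k)$ be the probability, given $J=0$, that $P$ has played every arm of $V_i$ by time $T_k$. These plays are mistakes, and $\Pr[J=0]\to1$. So the first inequality in (4) holds with $\alpha+o(1)$.

Let $\mathcal E_k$ be the event that no $V_i$ with $i\ge k$ has been completely played by time $T_k$. Every transcript in $\mathcal E_k$ is equally likely under $J=0$ and $J=k$. Indeed, the earlier groups have even parity in both cases, and any proper subset of a group has uniform bits. Each play is a mistake in at least one of the two cases, so
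$$P[T_k]\ge\Lambda^{-2k}\,T_k\,\Pr[\mathcal E_k\mid J=0]=\Lambda\Pr[\mathcal E_k\mid J=0].$$
Thus the second inequality in (4) holds with $\varepsilon=o(1)$. For large $\Lambda$, this contradicts Lemma 8. ■

The matching policy restarts optimal policies with geometrically increasing budgets of mistakes. It need not be efficiently computable. The proof is in Appendix A.1.

**Lemma 11** *Every instance has an anytime $e$-approximation.*

**Theorem 12** *With the number of arms unrestricted, the anytime ratio is exactly $e$ for independent arms with ties allowed, and also for correlated arms with a unique best arm. With ties, it exceeds $2$ already for 17 independent arms with Bernoulli rewards.*

## 5. Bernoulli Point Priors and Ranked Priors: A Tight Ratio of $e/(e-1)$

### 5.1. Two Lower Bounds

**Definition 13** *A policy is an $\alpha$-approximation* from every state *if the following holds for all $t\ge1$, after almost every history it reaches. Its conditional expected number of mistakes in the next $t$ steps is at most $\alpha$ times the optimal $t$-step regret under the current posterior.*

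**Lemma 14** *Let $B\ge2$ be an integer, and consider the opening example with $p=1/(B+1)$. Every anytime $\alpha$-approximation satisfies*
$$\alpha\le(\alpha-1)(1-1/B)^{-B}.$$
*Every $\alpha$-approximation from every state satisfies $\alpha\ge2-1/B$.*

**Proof** Let $\xi$ be the time of the first play of the risky arm, and let $y_t=\Pr[\xi\le t]$. The time $\xi$ is independent of that arm's value, and $OPT[T]\le\min(pT,1-p)$. Dividing the guarantee by $p$ gives
$$By_T+\sum_{t=1}^T(1-y_t)\le\alpha\min(T,B).\tag{5}$$
The series converges, so $y_T\to1$ and
$$\mathbf E[\xi]-1=\sum_{t\ge1}(1-y_t)\le(\alpha-1)B.\tag{6}$$

Put $Y_T=\sum_{t\le T}y_t+(\alpha-1)(T+B)$. For $T\le B$, inequality (5) says that $B(Y_T-Y_{T-1})\le Y_T$. Hence $Y_B\le(\alpha-1)B(1-1/B)^{-B}$. On the other hand, (6) gives $Y_B\ge\alpha B$. This proves the first claim.

For the second claim, note that the posterior equals the prior until the risky arm is played. Let $q$ be the conditional probability of playing it at such a step. The one-step guarantee gives $Bq+1-q\le\alpha$, so $q\le(\alpha-1)/(B-1)$. Therefore
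$$1=\sum_t\Pr[\xi=t]\le\frac{\alpha-1}{B-1}\,\mathbf E[\xi].$$
With (6), this yields $B-1\le(\alpha-1)\big((\alpha-1)B+1\big)$, which forces $\alpha\ge2-1/B$. ■

### 5.2. A Rule for One Arm

Fix an arm and the event $G$ that it is good. Let $\mathcal F_d$ be generated by the first $d$ entries of its tape. The arm receives a sequence of *turns*, and at each turn it plays or passes. Passing is costly on $G$, and playing is costly on $G^c$.

In the next lemma, $x_d(t)$ will be the probability that the $d$-th play is permitted by turn $t$. The stopping times describe a competitor that plays $\tau$ times, skips $L-\tau$ steps, and passes $T-L$ times.

**Lemma 15** *There are $\mathcal F_{d-1}$-measurable variables $x_d(t)\in[0,1]$, for $1\le d\le t$, which are almost surely nondecreasing in $t$ and nonincreasing in $d$, with the following property. For every $T$ and all stopping times $0\le\tau\le L\le T$,*
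$$\mathbf E\Big[\mathbf 1_G\sum_{t=1}^T(1-x_t(t))+\mathbf 1_{G^c}\sum_{L<d\le T}x_d(T)\Big]\le\mathbf E\Big[(\rho-1)\mathbf 1_{G^c}\,\tau+\mathbf 1_G\big(L-\tau+\rho(T-L)\big)\Big].\tag{7}$$

**Proof** We assume here that every $\mathcal F_d$ is finite. Appendix A.2 removes this assumption. The function $g(\ell)=(e^\ell-1)/(e-1)$ satisfies
$$g'+(1-g)=\rho,\qquad\int_0^1(1-g)=\rho-1.\tag{8}$$

*Construction.* Form the tree whose nodes at depth $d$ are the atoms of $\mathcal F_{d-1}$. For a node $v$, put $\beta(v)=\Pr[v\cap G^c]$ and $\gamma(v)=\Pr[v\cap G]$. Each node has a load $\ell(v)$, initially 0. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$.

At stage $t$, process the nodes $u$ of depth $t$ in any order. For each one, let $h_u$ be the largest $h\in[0,1]$ with
$$\sum_{v\preceq u}\beta(v)\,(h-\ell(v))^+\le\gamma(u).\tag{9}$$
Then replace $\ell(v)$ by $\max(\ell(v),h_u)$ for every $v\preceq u$. Let $I(u,v)$ be the interval, possibly empty, through which this raises $\ell(v)$. Either $h_u=1$, or (9) is tight at $h_u$.

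On a node $v$ of depth $d$, define $x_d(t)=g(\ell(v))$, using the load after stage $t$. Loads never fall, and a node's load never exceeds its parent's. This gives both monotonicity properties.

*Splitting the cost.* For each $u$,
$$\gamma(u)(1-g(h_u))\le\sum_{v\preceq u}\beta(v)\int_{I(u,v)}(1-g).\tag{10}$$
If $h_u=1$, the left side is zero. Otherwise (9) is tight, and $1-g\ge1-g(h_u)$ on each interval.

The events $\{\tau\ge d\}$ and $\{L\ge d\}$ belong to $\mathcal F_{d-1}$. So each node of depth $d\le T$ is exactly one of *early* ($d\le\tau$), *middle* ($\tau<d\le L$), or *late* ($d>L$). Along each path from the root, these types occur in that order.

A node $u$ has load at least $h_u$ after its own stage. By (10), the left side of (7) is therefore at most
$$\sum_{u:\ \mathrm{depth}(u)\le T}\ \sum_{v\preceq u}\beta(v)\int_{I(u,v)}\Big(1-g+\mathbf 1\{v\text{ is late}\}\,g'\Big).$$

*Terms with $v$ early.* For fixed $v$, the intervals $I(u,v)$ do not overlap. By (8), these terms total at most
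$$(\rho-1)\sum_{v\text{ early}}\beta(v)=(\rho-1)\,\mathbf E[\mathbf 1_{G^c}\,\tau].$$

*Remaining terms.* We group these by $u$. If $u$ is early, there are none. If $u$ is middle, the integrands are at most 1, so by (9) the terms total at most $\gamma(u)$. If $u$ is late, the integrands are at most $\rho$ by (8), so the terms total at most $\rho\gamma(u)$. Summing over $u$ gives $\mathbf E[\mathbf 1_G(L-\tau+\rho(T-L))]$. ■

**The rule.** The arm draws $U$ uniformly from $(0,1)$, once. At its $t$-th turn, having played $d-1$ times, it plays if $U\le x_d(t)$ and passes otherwise.

Let $N$ be the number of plays in the first $T$ turns. A pass at turn $t$ implies $U>x_d(t)\ge x_t(t)$. Also, $N\ge d$ implies $U\le x_d(T)$. Averaging over $U$ and using (7), we obtain
$$\mathbf E\Big[\mathbf 1_G(T-N)+\mathbf 1_{G^c}(N-L)^+\Big]\le\mathbf E\Big[(\rho-1)\mathbf 1_{G^c}\,\tau+\mathbf 1_G\big(L-\tau+\rho(T-L)\big)\Big].\tag{11}$$

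### 5.3. Combining the Rules

Given a ranked instance, each arm $i<n$ runs the rule above with $G=G_i$ and its own independent $U_i$. Every step begins as a turn of arm 1. When arm $i$ passes, the step becomes a turn of arm $i+1$. Arm $n$ always plays. Each arm counts only the turns that reach it. Call this policy $A$.

For Bernoulli point priors, $A$ is explicit. An arm with $p_i<1$ first plays at the earliest of its turns $t$ satisfying
$$U_i\le g\left(\min\Big(1,\frac{tp_i}{1-p_i}\Big)\right).$$
If it sees $a_i$, it takes all its later turns, and otherwise it passes them all. An arm with $p_i=1$ takes every turn it receives.

For the analysis, let *subproblem $i$* consist of arms $i,\dots,n$, where the correct arm is the first good one among them. Let $A_i[T]$ be the expected number of mistakes of our policy in $T$ steps of this subproblem.

**Lemma 16** *Let $Q$ be any policy for subproblem $i$ that stops, possibly adaptively, after a bounded number $S$ of plays. Let $R$ be its number of mistakes. For every $T\ge0$,*
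$$A_i[T]\le\rho\,\mathbf E[R]+\mathbf E[(T-S)^+].$$

**Proof** We use downward induction on $i$. The case $i=n$ holds because $A_n[T]=0$.

Let $i<n$ and $G=G_i$. Truncating $Q$ after $T$ plays cannot increase the right side, so assume $S\le T$. Suppose $Q$ plays arm $i$ a total of $\tau$ times and the later arms $S'$ times. Let $R'$ count those of the $S'$ plays that are mistakes for subproblem $i+1$. With $L=T-S'$, we have
$$R=\mathbf 1_G\,S'+\mathbf 1_{G^c}(\tau+R'),\qquad T-S=L-\tau.\tag{12}$$

Our policy plays arm $i$ a total of $N$ times, where $N$ depends only on the tape of arm $i$ and on $U_i$. By independence,
$$A_i[T]=\mathbf E\Big[\mathbf 1_G(T-N)+\mathbf 1_{G^c}\big(N+A_{i+1}[T-N]\big)\Big].$$

Run the two policies on the same tapes, with independent seeds. First condition on $\theta_i$, the tape of arm $i$, and $U_i$. Then $G$ and $N$ are fixed, the later arms keep their prior, and $Q$ induces a policy for subproblem $i+1$. The induction hypothesis bounds $A_{i+1}[T-N]$ by the conditional expectation of $\rho R'+(L-N)^+$. Since $N+(L-N)^+=L+(N-L)^+$, it follows that
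$$A_i[T]\le\mathbf E\Big[\mathbf 1_G(T-N)+\mathbf 1_{G^c}(N-L)^+\Big]+\mathbf E\Big[\mathbf 1_{G^c}(L+\rho R')\Big].$$

Now condition instead on the tapes of the later arms and on the seed of $Q$. This leaves the joint law of $\theta_i$, the tape of arm $i$, and $U_i$ unchanged. The variable $\tau$ becomes a stopping time for that tape. The variable $L\ge\tau$ is determined by the first $\tau$ entries, so it is a stopping time too. Thus (11) applies to the first expectation, and
$$A_i[T]\le\mathbf E\Big[\mathbf 1_G\big(L-\tau+\rho S'\big)+\mathbf 1_{G^c}\big(L-\tau+\rho\tau+\rho R'\big)\Big].$$
By (12), the right side equals $\rho\,\mathbf E[R]+\mathbf E[T-S]$. ■

**Theorem 17** *The anytime ratio is exactly $e/(e-1)$, both for Bernoulli point priors and for all ranked instances. If the guarantee is required from every state, the best ratio for either class is exactly $2$.*

**Proof** Lemma 16, with $i=1$ and $Q$ optimal for horizon $T$, gives $A[T]\le\rho\,OPT[T]$. Both lower bounds follow from Lemma 14 as $B\to\infty$.

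Theorem 1 of Sellke and Valiant (2026) gives $TS[T]\le2\,OPT[T]$ for all $T$ whenever the arms are independent and the best arm is unique. Almost every posterior of a ranked instance has these two properties. So TS is a 2-approximation from every state. ■

Lemma 5 of Guha and Munagala (2014) derives a $(c+1)$-approximation at every state from a one-step precondition with constant $c$ and a base case. By Theorem 17, for no $c<1$ can a horizon-free policy satisfy its hypotheses at all horizons on all Bernoulli point priors.

## 6. Conclusion

For Bernoulli point priors, the factor 2 can be lowered to $e/(e-1)$ and no further, and any improvement gives up the guarantee from every state. For two correlated arms, it cannot be lowered below 1.66. With many arms and either ties or correlation, it must be raised to $e$.

We have not determined the exact ratio in two cases. For two correlated arms with a unique best arm, it lies between 1.66 and 2. For general independent arms with a unique best arm, it lies between $e/(e-1)$ and 2. Our induction does not reach the second case. It needs an arm that is not good to be irrelevant to the remaining subproblem, and this fails when the possible means of different arms interleave.

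## References

L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.

N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4), 2008. See also arXiv:cs/0504103.

S. Guha and K. Munagala. Stochastic regret minimization via Thompson Sampling. In *COLT*, JMLR W&CP 35, 2014.

N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret for two experts. In *FOCS*, 2020.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.

T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

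Z. Lotker, B. Patt-Shamir, and D. Rawitz. Rent, lease, or buy: Randomized algorithms for multislope ski rental. *SIAM J. Discrete Math.*, 26(2), 2012.

A. Salomon and J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506, 2011.

M. Sellke and G. Valiant. Thompson Sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

Y. Wang and S. C.-W. Wong. Online vertex cover and matching: Beating the greedy algorithm. arXiv:1305.1694, 2013.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 11

If $OPT[1]=0$, some arm is almost surely optimal, and we always play it. Assume that $OPT[1]>0$.

For a budget $B>0$, let $T(B)=\sup\{T\ge0:OPT[T]\le B\}$. We claim that some policy plays for $T(B)$ steps with regret at most $B$. This is immediate when $T(B)$ is finite.

Suppose $T(B)=\infty$. Let $V(\sigma)$ be the increasing limit of the optimal finite-horizon regrets from history $\sigma$. There are finitely many arms, so monotone convergence shows that $V$ satisfies the Bellman equation. Consider the policy that always plays a minimizing arm in this equation. Since $V\ge0$, iterating the equation bounds its regret by $V(\emptyset)\le B$ at every horizon. This proves the claim.

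Now draw $U$ uniformly from $[0,1)$. For the integers $j$ in increasing order, run the policy for budget $e^{j+U}$, ignoring the observations of earlier phases. Phases with budget below $OPT[1]$ are empty. Given $U$, the phase lengths are deterministic, and given $\boldsymbol\theta$, each phase sees fresh rewards. So each phase has regret at most its budget.

Fix $T$, and let $B^*$ be the first budget that is at least $OPT[T]$. Since $T(B^*)\ge T$, the first $T$ steps lie in phases with budget at most $B^*$. These budgets sum to at most $B^*/(1-1/e)$. Finally, $\ln(B^*/OPT[T])$ is uniform on $[0,1)$, so $\mathbf E[B^*]=(e-1)\,OPT[T]$. The regret is therefore at most $e\,OPT[T]$. ■

### A.2. Lemma 15 for Arbitrary Rewards

Take a refining sequence of finite partitions of $\mathbb R$ that generates the Borel sets. Let $\mathcal F_d^k$ record which cells of the $k$-th partition contain the first $d$ rewards. The finite case gives variables $x_d^k(t)$ for this filtration.

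These variables are bounded. Along a diagonal subsequence, each converges weakly in $L^2$ to some $x_d(t)$. The range constraints, $\mathcal F_{d-1}$-measurability and monotonicity all define closed convex sets, so they pass to the limit.

Suppose $\tau\le L\le T$ are stopping times for $(\mathcal F_d^j)_d$. Then (7) holds for $x^k$ whenever $k\ge j$. Its left side is affine and weakly continuous in $x$, so (7) holds for the limit.

Finally, let $\tau\le L\le T$ be stopping times for $(\mathcal F_d)_d$. For each $d<T$, approximate $\{\tau=d\}$ in probability by events in $\mathcal F_d^j$. Let $\tau^j$ be the first $d$ whose approximating event occurs, or $T$ if there is none. Define $L^j$ in the same way, and replace it by $\max(L^j,\tau^j)$.

These are stopping times for $(\mathcal F_d^j)_d$, and $\Pr[(\tau^j,L^j)\ne(\tau,L)]\to0$. All integrands in (7) are bounded, so the inequality holds for $\tau$ and $L$. ■
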